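# A Short Proof that the Fenchel Conjugate of the Antidistance Function Has a Locally Lipschitz Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonempty bounded subset of a real Hilbert space, with Chebyshev radius $r$. An elementary proof is given that the Fenchel conjugate of the antidistance function of $S$ is Fréchet differentiable on the open unit ball and that its derivative is locally Lipschitz there. The tools are an identity for quadratic polynomials, the Cauchy–Schwarz inequality and completeness. On the ball of radius $\rho<1$ about the origin the proof yields the Lipschitz constant $r(1-\rho^2)^{-3/2}$, which is attained by two-point sets in dimension at least two. Short proofs are added for the self-adjointness of the second derivative, wherever it exists in the Gâteaux sense, and, under further assumptions on that derivative, for the strong subsequential convergence of subgradients.

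*Keywords:* Antidistance function, Fenchel conjugate, Fréchet derivative, strong convexity, Chebyshev radius.

*2010 Mathematics Subject Classification:* 49J52.

## 1. Introduction

The antidistance function $\Delta_S$ of a nonempty bounded subset $S$ of a Hilbert space is in general not smooth. Its Fenchel conjugate $\Delta_S^*$ behaves much better: on the open unit ball it has a locally Lipschitz Fréchet derivative $T$, which is the inverse of $\partial\Delta_S$. This is the main theorem of Zagrodny's paper, see [5, Theorem 4.9]. The Lipschitz property of the inverse is due to Westphal and Schwartz, who studied farthest points through monotone operators, see [4, Proposition 6.3]. That proposition is quoted here from the account in [5], and neither its proof nor its constant has been compared with those below.

The proof in [5] has several stages. An inequality for $\Delta_S^2$ is derived from a description of $\partial\Delta_S$ and of the directional derivative by almost farthest points. The existence of $T$ is obtained from maximal monotonicity and weak compactness. Uniqueness, local boundedness and the Lipschitz property are then proved separately, and a theorem on continuous selections gives differentiability.

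The proof below, see Lemma 3.1 and Theorem 3.2, rests on one observation. *If $\ell$ is the greatest affine minorant of $\Delta_S$ with a given slope of norm less than one, then $\Delta_S^2-\ell^2$ is nonnegative and strongly convex.* The function $\ell$ is available before any point of contact is known. Hence a single inequality shows that such a point exists, that it is unique, and that $\Delta_S^2-\ell^2$ grows quadratically around it. No weak topology, monotone operator theory, directional derivative or rule of subdifferential calculus enters this proof. It also gives the best Lipschitz constant in terms of the Chebyshev radius, see Example 3.3.

Several ingredients are old. The convexity of $\Delta_S^2-\|\cdot\|^2$ is a device in the tradition of Asplund, see [3] for its use with farthest points. Once the point of contact is known to exist, inequality (4) can also be read off from [5, Corollary 3.2(i)]. The minimizing sequence is handled as in the classical projection theorem. The passage from growth of a function to smoothness of its conjugate is a standard duality, see [1], and it is carried out here directly.

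Sections 4 and 5 are not needed for the main theorem. They recover the symmetry of the derivative of $T$ and the basic results of [5] on the convergence of subgradients.

## 2. Preliminaries

Throughout, $\mathbb H$ is a real Hilbert space, and $\mathbb B(0,\rho)$ and $\mathbb B[0,\rho]$ are its open and closed balls of radius $\rho$ about the origin. A nonempty bounded set $S\subset\mathbb H$ is fixed. Its *antidistance function* and its *Chebyshev radius* are
$$\Delta(x)=\Delta_S(x):=\sup_{s\in S}\|x-s\|,\qquad r:=\inf_{x\in\mathbb H}\Delta(x).$$
The function $\Delta$ is convex and $1$-Lipschitz. Its *Fenchel conjugate* is
$$\Delta^*(p):=\sup_{x\in\mathbb H}\big(\langle p,x\rangle-\Delta(x)\big).$$
The *subdifferential* $\partial\Delta(x)$ is the set of those $p$ for which $x$ minimizes $\Delta-\langle p,\cdot\rangle$. It is a convex subset of $\mathbb B[0,1]$.

Let $\|p\|<1$ and $s\in S$. Since $|\langle p,x-s\rangle|\le\Delta(x)$ for all $x$, we have $\Delta^*(p)\le\langle p,s\rangle$. So the affine function
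$$\ell_p(x):=\langle p,x\rangle-\Delta^*(p)$$
is real valued, and
$$-\Delta(x)\le\langle p,x-s\rangle\le\ell_p(x)\le\Delta(x).$$
It follows that
$$0\le\Delta^2-\ell_p^2\le2\Delta\cdot(\Delta-\ell_p)\quad\text{on }\mathbb H.\tag{1}$$
Directly from the definitions,
$$\inf_{\mathbb H}(\Delta-\ell_p)=0,\tag{2}$$
$$p\in\partial\Delta(x)\iff\Delta(x)=\ell_p(x).\tag{3}$$

## 3. Fréchet differentiability of the conjugate

**Lemma 3.1.** *For every $p\in\mathbb B(0,1)$ there is exactly one point $T(p)\in\mathbb H$ such that $p\in\partial\Delta(T(p))$. Moreover,*
$$\forall y\in\mathbb H,\quad(1-\|p\|^2)\,\|y-T(p)\|^2\le\Delta(y)^2-\ell_p(y)^2.\tag{4}$$

**Proof.** The function $G:=\Delta^2-\ell_p^2$ is the supremum over $s\in S$ of the quadratic polynomials $G_s(x):=\|x-s\|^2-\ell_p(x)^2$. They all have the quadratic part $\|x\|^2-\langle p,x\rangle^2$, so for $x,y\in\mathbb H$ and $t\in[0,1]$
$$G_s\big((1-t)x+ty\big)+t(1-t)\big(\|y-x\|^2-\langle p,y-x\rangle^2\big)=(1-t)G_s(x)+tG_s(y).$$
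Take the supremum over $s$. Since $G\ge0$ by (1), we get
$$t(1-t)(1-\|p\|^2)\,\|y-x\|^2\le(1-t)G(x)+tG(y).\tag{5}$$

By (2) there are points $x_n$ with $\Delta(x_n)-\ell_p(x_n)\to0$. They form a bounded sequence, because for a fixed $s\in S$
$$\Delta(x_n)-\ell_p(x_n)\ge(1-\|p\|)\|x_n-s\|-\ell_p(s).$$
Hence $G(x_n)\to0$ by (1), and (5) with $t=\frac12$ shows that $\{x_n\}$ is a Cauchy sequence. Its limit $x$ satisfies $\Delta(x)=\ell_p(x)$, so $p\in\partial\Delta(x)$ and $G(x)=0$.

Put $T(p):=x$. Dividing (5) by $t$ and letting $t\downarrow0$ gives (4). Uniqueness follows from (3) and (4). □

**Theorem 3.2.** *Let $S\subset\mathbb H$ be nonempty and bounded. Then $\Delta_S^*$ is Fréchet differentiable at every $p\in\mathbb B(0,1)$, and its derivative is the unique point $T(p)$ with $p\in\partial\Delta_S(T(p))$. For every $\rho\in\,]0,1[$,*
$$\forall p,q\in\mathbb B[0,\rho],\quad\|T(q)-T(p)\|\le L_\rho\|q-p\|,\qquad L_\rho:=\frac{r}{(1-\rho^2)^{3/2}}.\tag{6}$$
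*In particular, the derivative is locally Lipschitz on $\mathbb B(0,1)$.*

**Proof.** Fix $p,q\in\mathbb B[0,\rho]$ and put $x:=T(p)$, $y:=T(q)$ and $c:=(1-\|p\|^2)^{1/2}$. For every $z\in\mathbb H$, the equality $\Delta(x)=\ell_p(x)$, the Cauchy–Schwarz inequality with the unit vector $(c,\|p\|)\in\mathbb R^2$, and (4) give
$$c\,\Delta(x)\le c\,\ell_p(z)+\|p\|\cdot c\|x-z\|\le\big(\ell_p(z)^2+c^2\|x-z\|^2\big)^{1/2}\le\Delta(z).$$
Thus $\Delta(x)\le M:=r(1-\rho^2)^{-1/2}$, and likewise $\Delta(y)\le M$.

Consider the two nonnegative numbers
$$\begin{aligned}a&:=\Delta(x)-\ell_q(x)=\Delta^*(q)-\Delta^*(p)-\langle q-p,x\rangle,\\ b&:=\Delta(y)-\ell_p(y)=\Delta^*(p)-\Delta^*(q)-\langle p-q,y\rangle,\end{aligned}$$
where (3) has been used. By (4) and (1), the quantity $(1-\rho^2)\|y-x\|^2$ is at most $2Mb$. With $p$ and $q$ interchanged, it is also at most $2Ma$. Averaging, we obtain
$$(1-\rho^2)\|y-x\|^2\le M(a+b)=M\langle q-p,y-x\rangle\le M\|q-p\|\,\|y-x\|,$$
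which proves (6). Finally, $0\le a\le a+b=\langle q-p,y-x\rangle$, so
$$0\le\Delta^*(q)-\Delta^*(p)-\langle q-p,T(p)\rangle\le L_\rho\|q-p\|^2.$$
Taking $\rho>\|p\|$, we see that $T(p)$ is the Fréchet derivative of $\Delta^*$ at $p$. □

If $\dim\mathbb H\ge2$, then no smaller constant depending only on $r$ and $\rho$ is possible in (6).

**Example 3.3.** Let $e,u$ be orthonormal vectors, $r>0$ and $S:=\{re,-re\}$. Then $\Delta(y)^2=\|y\|^2+r^2+2r|\langle y,e\rangle|$, so the Chebyshev radius of $S$ is $r$. For $|\tau|<1$ and all $y\in\mathbb H$,
$$\langle\tau u,y\rangle+r\sqrt{1-\tau^2}\le\sqrt{\|y\|^2+r^2}\le\Delta(y),$$
with equality throughout at $y=r\tau(1-\tau^2)^{-1/2}u$. This point is therefore $T(\tau u)$. Its derivative with respect to $\tau$ at $\tau=\rho$ has norm $L_\rho$.

## 4. Properties of the derivative of $T$

From now on $p\in\mathbb B(0,1)$ is fixed and $x:=T(p)$. For $t>0$ with $\|p+th\|<1$ put
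$$T_t(h):=\frac{T(p+th)-T(p)}{t}.$$
The one-sided directional derivative of $\Delta$ is denoted by $\Delta'(x;v)$. As for every continuous convex function on $\mathbb H$,
$$\Delta'(x;v)=\max_{z\in\partial\Delta(x)}\langle z,v\rangle,\tag{7}$$
see [2, Theorem 17.19].

The next statement contains [5, Facts 5.2 and 5.3]. Symmetry is obtained by the classical argument with second differences.

**Fact 4.1.** *Let $A:\mathbb H\to\mathbb H$ be a linear map such that $T_t(h)\to Ah$ as $t\downarrow0$, for every $h\in\mathbb H$. Then:*

(i) *$A$ is bounded and self-adjoint, and $\|A\|\le r(1-\|p\|^2)^{-3/2}$;*

(ii) *$\partial\Delta(x)-\partial\Delta(x)\subset\ker A$, and $\Delta'(x;Ah)=\langle p,Ah\rangle$ for all $h\in\mathbb H$.*

**Proof.** (i) The bound follows from (6) on letting $\rho\downarrow\|p\|$. For $h,k\in\mathbb H$ and small $t>0$, Theorem 3.2 gives
$$\frac{\Delta^*(p+th+tk)-\Delta^*(p+th)-\Delta^*(p+tk)+\Delta^*(p)}{t^2}=\int_0^1\langle T_t(h+\tau k)-T_t(\tau k),k\rangle\,d\tau.$$
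The integrand is uniformly bounded by (6), and it tends pointwise to $\langle Ah,k\rangle$ as $t\downarrow0$. By dominated convergence the integral has the same limit. The left side is symmetric in $h$ and $k$, hence $\langle Ah,k\rangle=\langle Ak,h\rangle$.

(ii) Let $z\in\partial\Delta(x)$ and $t\in\,]0,1[$. Then $p+t(z-p)\in\partial\Delta(x)\cap\mathbb B(0,1)$, so $T_t(z-p)=0$ by the uniqueness in Lemma 3.1. Thus $A(z-p)=0$, which gives the inclusion. By (i) it also gives $\langle z,Ah\rangle=\langle p,Ah\rangle$, and (7) completes the proof. □

## 5. Convergence of subgradients

Case (a) below covers [5, Proposition 6.1(i)]. With $S_n=S$ and $x_n=T(p+t_nh)$, $t_n\downarrow0$, it also covers [5, Proposition 6.3 and Corollary 6.4]. Case (b) covers [5, Proposition 6.2(i)]. The arguments are condensed forms of those in [5, Section 6].

**Proposition 5.1.** *Let $A$ be as in Fact 4.1 and let $\{z_n\}$ be a sequence in $\mathbb H$. Assume one of the following:*

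(a) *$A$ is the Fréchet derivative of $T$ at $p$, and $z_n\in\partial\Delta_{S_n}(x_n)$, where $x_n\to x$, $\emptyset\ne S_n\subset S$ and $\Delta_{S_n}(x)\to\Delta(x)$;*

(b) *$\langle z_n,v\rangle\le\Delta'(x;v)+\varepsilon_n\|v\|$ for all $v\in\mathbb H$, where $0\le\varepsilon_n\to0$.*

*Then $\|A(z_n-p)\|\to0$. If $A(\mathbb H)$ is closed, then the orthogonal projection of $z_n-p$ onto $A(\mathbb H)$ tends to zero in norm. If in addition $\ker A$ is finite dimensional, then a subsequence of $\{z_n\}$ converges in norm to an element of $\partial\Delta(x)$.*

**Proof.** Assume (a) and put $\delta_n:=\Delta(x)-\Delta_{S_n}(x)+2\|x_n-x\|$, so that $\delta_n\to0$. Since $\Delta_{S_n}$ is $1$-Lipschitz, we have $\|z_n\|\le1$ and
$$\forall y\in\mathbb H,\quad\Delta(y)\ge\Delta_{S_n}(x_n)+\langle z_n,y-x_n\rangle\ge\Delta(x)+\langle z_n,y-x\rangle-\delta_n.\tag{8}$$
Let $\|h\|\le1$, $0<t<1-\|p\|$ and $y:=T(p+th)$. Then $\Delta(y)-\Delta(x)\le\langle p+th,y-x\rangle$, so (8) yields
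$$\langle z_n-p-th,T_t(h)\rangle\le\delta_n/t.$$
Put $\omega(t):=\sup_{\|h\|\le1}\|T_t(h)-Ah\|$. Using $\|z_n-p-th\|\le2$ and the symmetry of $A$, we get
$$\|A(z_n-p)\|=\sup_{\|h\|\le1}\langle z_n-p,Ah\rangle\le\delta_n/t+2\omega(t)+t\|A\|.$$
Letting $n\to\infty$ and then $t\downarrow0$ proves the first assertion.

Under (b), take $v=Ah$. Fact 4.1 gives $\|A(z_n-p)\|\le\varepsilon_n\|A\|\to0$. Taking $v=z_n$ shows that $\|z_n\|\le1+\varepsilon_n$.

If $A(\mathbb H)$ is closed, then it equals $(\ker A)^\perp$. The restriction of $A$ to this subspace is a bijection of it, and has a bounded inverse by the Open Mapping Theorem. This gives the second assertion.

If moreover $\ker A$ is finite dimensional, then the bounded sequence of projections of $z_n-p$ onto $\ker A$ has a convergent subsequence. The corresponding subsequence of $\{z_n\}$ converges in norm. Its limit lies in $\partial\Delta(x)$, by (8) in case (a), and by the inequality $\Delta'(x;y-x)\le\Delta(y)-\Delta(x)$ in case (b). □
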